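# A Short Proof of the Comparative Testing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that one of two experts reports the true probabilities of a process with finitely many outcomes per period. Al-Najjar and Weinstein (2008) proved that, with probability at least $1-\epsilon$, either a likelihood-ratio test picks this expert or the two experts' forecasts are $\epsilon$-close in all but $K$ periods. The integer $K$ does not depend on the horizon, the process, or the other expert's strategy.

We prove this theorem in a few lines, using the fact that the product of two numbers equals their minimum times their maximum. The proof needs no martingales, no stopping times, and no inequality between Hellinger and total variation distance. For $0<\epsilon<1$ it gives $K=\lfloor 2\epsilon^{-2}\ln(1/\epsilon)\rfloor$. When there are at least two outcomes, this value is asymptotically the smallest possible as $\epsilon\to0$.

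> "… scientific disagreements tend to disappear … when new data accumulate …"
>
> Jeffreys, as quoted by Vovk (2024)

## 1 Introduction

An expert announces, period after period, a probability distribution for the next outcome. Can an observer tell whether the expert knows the process generating the data? For an expert examined alone the answer is largely negative. Foster and Vohra (1998) showed that calibration can be achieved in complete ignorance. Sandroni (2003) showed that an ignorant expert can manipulate every finite-horizon test that is likely to accept the truth.

Al-Najjar and Weinstein (2008) showed that comparison does better. Their test selects whichever of two experts gave the higher likelihood to the observed outcomes. Their main theorem says that a truthful expert is unlikely both to disagree often with his rival and to fail to be selected. Its force lies in its uniformity: the meaning of "often" is fixed before the horizon, the process, and the rival are known.

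Their proof extracts a faster process from the likelihood ratio and applies the active supermartingale theorem of Fudenberg and Levine (1992). Kavaler and Smorodinsky (2019, Theorem 3) build on the same theory to obtain a related result for a cardinal test.

A shorter route is available from the literature on merging of opinions, which goes back to Kakutani (1948) and Kabanov, Liptser, and Shiryaev (1977). Vovk (1987, 2009) pools two forecasts by their normalized geometric mean. This yields an identity in terms of Hellinger affinities; see also Shafer and Vovk (2019, Proposition 10.17) and Vovk (2023, Theorem 5.1). A separate inequality then converts affinities into differences between forecasts, as in Vovk (2024, Eq. (9)). These results are not stated for the comparative test, but they readily imply the theorem. They are the closest earlier work and give the simplest earlier argument we know.

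In this paper one identity does the work of both steps. We introduce two fictitious experts, who announce the normalized minimum and the normalized maximum of the two actual forecasts. The normalizing constants are $1-d$ and $1+d$, where $d$ is the total variation distance between those forecasts. In each period, whatever the outcome, the product of the actual experts' probabilities is therefore exactly $1-d^2$ times that of the fictitious experts. The theorem follows by multiplying over periods and summing over paths.

The ingredients are classical. Factoring a product into a minimum and a maximum is the device in the textbook proof of Le Cam's inequality (Tsybakov, 2009, Lemma 2.3). Building an auxiliary forecast period by period follows Vovk. Bounding the smaller of two likelihoods by their geometric mean is the Bhattacharyya bound (see Kailath, 1967). Our contribution is to use the minimum and the maximum themselves as the auxiliary forecasts, which removes the need for any intermediate lemma.

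Section 3 contains the entire proof. Section 4 shows that the resulting $K$ is asymptotically optimal, and Section 5 applies the same identity to the infinite horizon. Section 6 compares the proof with its predecessors.

## 2 Model

We use the model of Al-Najjar and Weinstein, and cite their results as numbered in the August 2007 version of their paper.

Let $A$ be a finite set of outcomes and $\Delta(A)$ the set of probability distributions on it. A path $x=(x_1,\dots,x_n)\in A^n$ is drawn from an arbitrary distribution $P$. Before $x_t$ is revealed, Experts 0 and 1 announce forecasts $\alpha_{0,t},\alpha_{1,t}\in\Delta(A)$. These are *$\epsilon$-close* if $|\alpha_{0,t}(a)-\alpha_{1,t}(a)|<\epsilon$ for all $a\in A$.

A *pure strategy* specifies an expert's forecast as a function of the past outcomes and both experts' past forecasts. A *mixed strategy* $\varphi$ is a lottery over pure strategies, drawn independently of $x$. As usual, play is taken to be a measurable function of the draw. An expert is *truthful* if he uses a pure strategy that announces $P(\cdot\mid x_1,\dots,x_{t-1})$ whenever the past outcomes have positive probability.

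**Notational conventions.** Once both pure strategies are fixed, the period-$t$ forecasts are determined recursively by $x_1,\dots,x_{t-1}$. We suppress this dependence. Any forecasts $r_t\in\Delta(A)$ that depend only on past outcomes have a *likelihood*

$$R(x)=\prod_{t=1}^n r_t(x_t),$$

denoted by the corresponding capital letter. Summing over $x_n$, then $x_{n-1}$, and so on, shows that $\sum_x R(x)=1$. The likelihood of a truthful expert is $P$ itself.

## 3 The Comparative Test

The test $T^n$ is based on the ratio

$$L_n=\prod_{t=1}^n\frac{\alpha_{1,t}(x_t)}{\alpha_{0,t}(x_t)},$$

which is set to $\infty$ if some denominator vanishes. It picks Expert 1 if $L_n>1$, picks Expert 0 if $L_n<1$, and is otherwise inconclusive. Thus, on a path of positive probability, a truthful expert is picked exactly when his likelihood is strictly larger than his rival's.

**Theorem 1** *Suppose that expert $i$ is truthful. Let $0<\epsilon<1$ and let $K\ge0$ be an integer. For every horizon $n$, distribution $P$, and mixed strategy $\varphi$ of the other expert, with $P\times\varphi$-probability at least $1-(1-\epsilon^2)^{(K+1)/2}$, either*

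*(a) $T^n$ picks expert $i$; or*

*(b) the forecasts are $\epsilon$-close in all but at most $K$ periods.*

*For $K=\lfloor 2\epsilon^{-2}\ln(1/\epsilon)\rfloor$, this probability is at least $1-\epsilon$.*

The last sentence gives Theorem 1 of Al-Najjar and Weinstein, whose claim is vacuous for $\epsilon\ge1$. Here $K$ is explicit and does not depend on $A$.

**Proof:** It suffices to prove the bound for each pure strategy of the rival, since we can then average over $\varphi$. Let $p_t$ be the truthful forecast and $q_t$ the rival's, with likelihoods $P$ and $Q$.

Write the total mass of the pointwise maximum $\max(p_t,q_t)$ as $1+d_t$. Since $\min(p_t,q_t)+\max(p_t,q_t)=p_t+q_t$, the pointwise minimum has mass $1-d_t$. Hence

$$\min(p_t,q_t)=(1-d_t)\,u_t,\qquad \max(p_t,q_t)=(1+d_t)\,v_t$$

for forecasts $u_t,v_t\in\Delta(A)$ that depend only on past outcomes. (Take $u_t$ uniform if $d_t=1$.) Multiplying these equations gives $p_tq_t=(1-d_t^2)\,u_tv_t$, and so on every path

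$$P(x)\,Q(x)=U(x)\,V(x)\prod_{t=1}^n(1-d_t^2).\tag{1}$$

Note that $|p_t(a)-q_t(a)|\le d_t\le1$ for every $a$, because $d_t$ is the total amount by which the maximum exceeds either forecast.

Put $c=(1-\epsilon^2)^{(K+1)/2}$, and consider a path of positive probability on which both conclusions fail. Since (a) fails, $P(x)\le Q(x)$. Since (b) fails, $d_t\ge\epsilon$ in at least $K+1$ periods. By (1),

$$P(x)\le\sqrt{P(x)Q(x)}\le c\,\sqrt{U(x)V(x)}\le c\,\frac{U(x)+V(x)}{2}.$$

As $U$ and $V$ each sum to one, these paths have total probability at most $c$. For the stated value of $K$ we have $c\le e^{-\epsilon^2(K+1)/2}\le\epsilon$. ■

## 4 The Sharpness of the Bound

The short argument gives up little. A biased coin shows that neither the exponential rate in Theorem 1 nor the leading constant in $K$ can be improved.

**Proposition 2** *Suppose that $A$ has at least two elements. Let $0<\epsilon<1$, let $K\ge0$ be an integer, and set $n=K+1$. For some $P$ and some pure strategy of the rival, (a) and (b) both fail with probability at least*

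$$\frac12\,(1-\epsilon^2)^{n/2}\left(\frac{1-\epsilon}{1+\epsilon}\right)^{\sqrt n/2}.\tag{2}$$

*Consequently, the least $K$ that guarantees probability $1-\epsilon$ for all horizons, distributions, and rivals is $(2+o(1))\,\epsilon^{-2}\ln(1/\epsilon)$ as $\epsilon\to0$.*

**Proof:** Call two of the outcomes heads and tails, and let both experts give probability zero to the rest. Under $P$ the tosses are independent, and heads has probability $(1+\epsilon)/2$. The rival always gives heads probability $(1-\epsilon)/2$. The forecasts are never $\epsilon$-close, so (b) fails.

Let $S$ be the number of tails minus the number of heads, and let $\lambda=(1-\epsilon)/(1+\epsilon)$. Then (a) fails exactly when $S\ge0$, and each sequence of tosses has probability $2^{-n}(1-\epsilon^2)^{n/2}\lambda^{S/2}$. Writing $E$ for expectation under a fair coin, the probability of failure is

$$(1-\epsilon^2)^{n/2}\,E\big[\lambda^{S/2}\mathbf 1_{S\ge0}\big].$$

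Symmetry, Jensen's inequality, and $E|S|\le\sqrt{E S^2}=\sqrt n$ give

$$E\big[\lambda^{S/2}\mathbf 1_{S\ge0}\big]\ge\tfrac12E\big[\lambda^{|S|/2}\big]\ge\tfrac12\lambda^{\sqrt n/2},$$

which proves (2).

Now fix $0<\theta<1$ and take $K=\lfloor2\theta\epsilon^{-2}\ln(1/\epsilon)\rfloor$. As $\epsilon\to0$, the logarithm of (2) is

$$-\theta\ln(1/\epsilon)+O\big(\sqrt{\ln(1/\epsilon)}\big).$$

So (2) exceeds $\epsilon$ for small $\epsilon$, and neither this $K$ nor any smaller one suffices. Theorem 1 supplies the matching upper bound. ■

## 5 Infinite Horizon

Now let $P$ be a distribution on $A^\infty$. The test picks Expert 0 if $\lim L_n<1$ and Expert 1 if $\lim L_n>1$, with limits taken in $[0,\infty]$. Theorem 4 of Al-Najjar and Weinstein says that, almost surely, a truthful expert is picked or the difference between the forecasts tends to zero.

Identity (1) gives this result in a square-summable form. That form is familiar from the merging literature (Kabanov, Liptser, and Shiryaev, 1977; Vovk, 2009), and we include it as a second use of the identity.

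**Theorem 3** *Suppose that expert $i$ is truthful. For every $P$ and every mixed strategy $\varphi$ of the other expert, $P\times\varphi$-almost surely either the test picks expert $i$ or $\sum_t d_t^2<\infty$.*

**Proof:** As before, fix a pure strategy of the rival. The forecasts $u_t$ and $v_t$ define distributions $U$ and $V$ on $A^\infty$. Write $x^n$ for the first $n$ outcomes. Almost surely $P(x^n)>0$ for all $n$, and then (1) reads

$$\frac{Q(x^n)}{P(x^n)}=\frac{U(x^n)}{P(x^n)}\cdot\frac{V(x^n)}{P(x^n)}\cdot\prod_{t=1}^n(1-d_t^2).\tag{3}$$

The first two factors on the right are almost surely bounded in $n$, by the argument of Ville (1939). Given $M>0$, consider the finite sequences at which $U(x^n)>MP(x^n)$ holds for the first time. They define disjoint events, whose $U$-probabilities sum to at most one. Their $P$-probabilities therefore sum to at most $1/M$. Let $M\to\infty$, and argue likewise for $V$.

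If $\sum_t d_t^2=\infty$, the last factor in (3) tends to zero. So, almost surely on this event, $Q(x^n)/P(x^n)\to0$ and the test picks expert $i$. ■

## 6 Discussion

### 6.1 The Supermartingale Argument

The likelihood ratio $Q/P$ can rise as well as fall in a period of disagreement, and the original proof has to control these fluctuations. It constructs stopping times, checks that the periods they skip have close forecasts, and verifies that the sampled process is an active supermartingale. It then invokes Fudenberg and Levine's uniform convergence theorem.

Identity (1) compares $PQ$ with $UV$ instead. The factor relating them never rises, and it is multiplied by at most $1-\epsilon^2$ at every disagreement, regardless of the outcome. There are no fluctuations to control, and the uniformity of $K$ is immediate.

### 6.2 The Hellinger Argument

For a fair comparison, we state Vovk's method in our notation. Define the affinity $H_t=\sum_a\sqrt{p_t(a)q_t(a)}$ and the pooled forecast $r_t=\sqrt{p_tq_t}/H_t$, taken to be uniform if $H_t=0$. The method rests on two facts:

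$$\sqrt{P(x)Q(x)}=R(x)\prod_{t=1}^nH_t,\tag{4}$$

$$H_t\le\sqrt{1-d_t^2}.\tag{5}$$

Summing over the paths where (a) and (b) fail then gives the same numerical bound as Theorem 1. Le Cam's inequality (5), or a weaker substitute, is needed because (4) concerns affinities while the theorem concerns differences of probabilities.

Our proof dispenses with the affinity, the pooled forecast, and inequality (5). Identity (1) is obtained as quickly as (4), but it is already expressed in terms of differences. Nor is (5) assumed elsewhere in the argument. It is a one-period consequence of the same steps:

$$\sum_a\sqrt{p(a)q(a)}=\sqrt{1-d^2}\,\sum_a\sqrt{u(a)v(a)}\le\sqrt{1-d^2}.$$

The calculation that the Hellinger route spends on this auxiliary inequality thus proves the whole theorem when it is applied to paths.

## 7 Concluding Remarks

The uniformity in the comparative testing theorem has an algebraic explanation. When two experts disagree often, two others can be built from their announcements, and the better of the new pair assigns a far higher likelihood to the data than the worse of the original pair. A truthful expert is rarely outperformed by a large factor, so he is rarely the worse of the two.
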